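# On the largest convex hull allowed by the fat-shattering dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the fat-shattering dimension of a uniformly bounded class is bounded at every scale by a given function. We determine how large the shattering numbers and the $L_2$ entropy numbers of its symmetric convex hull can be. The answer is exact up to a power of a logarithm for an arbitrary bound, and up to constants under a doubling condition. For example, dimension $\varepsilon^{-2}$ for the class allows dimension of order $\varepsilon^{-2}\log^2(1/\varepsilon)$ for the hull, and no more. We also show that the $L_2$ entropy of the class at scale $C_\delta t$ is at most $(2+\delta)\int_t^\infty \mathrm{fat}_u\,du/u$, and that the constant 2 is optimal.

**Keywords:** Convex hulls, fat-shattering dimension, covering numbers, lower bounds

## 1. Introduction

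A learner who replaces a class $F$ by its symmetric convex hull $K$ gains convexity and pays in size. Mendelson (2001) bounded this price in terms of the fat-shattering dimension of $F$. In particular, when $\mathrm{fat}_\varepsilon(F)=O(\varepsilon^{-p})$, his Remark 3.14 gives $\mathrm{fat}_\varepsilon(K)=O(\varepsilon^{-\max\{2,p\}})$ for $p\ne2$, and $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ for $p=2$. We ask for the best possible estimate of this kind, given any bound on the dimension of $F$ at all scales.

Mendelson and Vershynin (2004) proved that $\mathrm{fat}_\varepsilon(\mathrm{conv}\,F)\le C\varepsilon^{-2}\mathrm{fat}_{c\varepsilon}(F)$, which uses only one scale. The usual way to use all scales has two steps. One bounds the covering numbers of $F$ (Mendelson and Vershynin, 2003; Rudelson and Vershynin, 2006), and then applies a theorem on convex hulls in Hilbert space (Carl et al., 1999; Gao, 2001; Carl et al., 2014).

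We find the optimal exponent in the first step. We also show that the two-step method can lose a polynomial factor, even when both steps are optimal. To avoid this loss we cut each function into layers of different heights and count each layer separately. The resulting bound is attained, up to logarithms, by rounded linear functions and by sums of random sign classes.

Section 2 deals with covering numbers, Section 3 with upper bounds for convex hulls, and Section 4 with the examples.

### 1.1 Definitions, notation and basic facts

The letters $C,c$ denote positive absolute constants, and subscripts indicate dependence on a parameter. Logarithms are natural, and $\log_+=\max\{\log,0\}$. We always write $K=\mathrm{absconv}(F)$.

Points $\omega_1,\dots,\omega_k$ are *$t$-shattered* by $F$, with *witness* $r\in\mathbb R^k$, if for every $\epsilon\in\{-1,1\}^k$ some $f\in F$ satisfies $\epsilon_i(f(\omega_i)-r_i)\ge t$ for all $i$. The supremum of such $k$ is $\mathrm{fat}_t(F)$.

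Let $N(\varepsilon,F)$ be the least number of closed $L_2(\mu)$ balls of radius $\varepsilon$ that cover $F$. Let $D(\varepsilon,F)$ be the largest size of an *$\varepsilon$-separated* subset, that is, one whose pairwise distances exceed $\varepsilon$. Then $N(\varepsilon,F)\le D(\varepsilon,F)\le N(\varepsilon/2,F)$. Here $\mu$ is any probability measure for which the functions are measurable.

**Definition 1.1** *The shattering numbers and the entropy numbers of $F$ are*
$$s_k(F)=\sup\{t>0:\mathrm{fat}_t(F)\ge k\},\qquad e_k(F)=\sup_\mu e_k(F,\mu),$$
*where $\sup\emptyset=0$ and $e_k(F,\mu)=\inf\{\varepsilon:N(\varepsilon,F)\le2^k\}$. A* profile *is a sequence $1=s_1\ge s_2\ge\dots\ge0$. A class* obeys *the profile if its functions map into $[-1,1]$ and $s_k(F)\le s_k$ for all $k$. We put $\bar s_k=(s_1\cdots s_k)^{1/k}$.*

For instance, the condition $\mathrm{fat}_t(F)\le t^{-p}$ corresponds to $s_k=k^{-1/p}$.

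**Lemma 1.2**

1. *If there are $n$ points with $\sup_{f\in F}|\sum_i\lambda_if(\omega_i)|\ge t\|\lambda\|_1$ for all $\lambda\in\mathbb R^n$, then $s_n(K)\ge t$. Moreover, $s_n(K)\le5e_n(K)$ always holds.*
2. *If $F$ lies within uniform distance $t$ of a set with fewer than $2^k$ elements, or of a linear space of dimension less than $k$, then $s_k(F)\le t$.*
3. *Suppose that classes on disjoint domains each contain $0$ and obey a common profile. Then their union, with functions extended by zero, obeys that profile.*

**Proof:** 1. By separation, the hypothesis says that the closure of the restriction of $K$ to the points contains $[-t,t]^n$. This gives the first claim. If $K$ $t$-shatters $n$ points, the hypothesis holds: use half the difference of the functions for the patterns $\pm\mathrm{sign}\,\lambda$. For the uniform measure on these points, a ball of radius $\varepsilon$ has volume at most $(\sqrt{2\pi e}\,\varepsilon)^n$. Comparing volumes gives the second claim.

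2. Suppose that $k$ points are $t'$-shattered, with $t'>t$. The $2^k$ shattering functions are at uniform distance at least $2t'$ from each other, which excludes the first case. In the second, choose $\lambda\ne0$ on these points that annihilates the space. The functions $f_\pm$ for the patterns $\pm\mathrm{sign}\,\lambda$ give $2t'\|\lambda\|_1\le\langle\lambda,f_+-f_-\rangle\le2t\|\lambda\|_1$, a contradiction.

3. On a shattered set, some pattern forces all values to be nonzero. Thus the set lies in a single domain. ■

We also use the inequalities of Sudakov and Dudley (see Ledoux and Talagrand, 1991). Let $G$ be a finite set of vectors of norm at most $\rho$ in a Hilbert space, and let $X$ be a standard Gaussian vector in its span. Then, for every $\varepsilon>0$,
$$c\varepsilon\sqrt{\log N(\varepsilon,\mathrm{absconv}\,G)}\le\mathbb E\max_{g\in G}|\langle X,g\rangle|\le C\Big(\rho+\int_0^\rho\sqrt{\log N(t,G)}\,dt\Big).\tag{1.1}$$

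### 1.2 The main results

The first theorem makes no assumption on the profile.

**Theorem 1.3** *Given a profile, set*
$$\Psi(n)=\max_{1\le k\le n}\sqrt{\frac kn}\,\min\Big\{s_k,\ \sqrt{s_k\bar s_k}\;n^{-1/(2k)}\Big\}.$$

1. *Every class obeying the profile satisfies $s_n(K)\le5e_n(K)\le C\Psi(n)\log^{17}n$ for all $n\ge2$.*
2. *Some class obeying the profile satisfies $s_n(K)\ge c\Psi(n)/\log^2n$ for all $n\ge2$.*

Under a doubling condition we also determine the logarithmic factors.

**Theorem 1.4** *Suppose that a profile satisfies $s_{2k}\ge2^{-\beta}s_k$ for some $\beta>0$ and all $k$. Set*
$$\Phi(n)=\frac1{\sqrt n}\sum_{k=1}^n\frac{s_{k+\lfloor\log n\rfloor}}{\sqrt k}.$$
*Every class obeying the profile satisfies $s_n(K)\le5e_n(K)\le C_\beta\Phi(n)$ for all $n$. Some class obeying it satisfies $s_n(K)\ge c_\beta\Phi(n)$ for all $n$.*

**Corollary 1.5** *Consider classes into $[-1,1]$ with $\mathrm{fat}_t(F)\le v(t)$ for $0<t\le1$. As $\varepsilon\to0$, the largest possible order of both $\mathrm{fat}_\varepsilon(K)$ and $\sup_\mu\log N(\varepsilon,K)$ is given by the following table. Constants may depend on $p$.*

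| $v(t)$ | Largest order |
|---|---|
| $t^{-p}$, $p>2$ | $\varepsilon^{-p}$ |
| $t^{-2}$ | $\varepsilon^{-2}\log^2(1/\varepsilon)$ |
| $t^{-p}$, $0<p<2$ | $\varepsilon^{-2}\log^{1-2/p}(1/\varepsilon)$ |
| $1+\log(1/t)$ | $\varepsilon^{-2}\exp\big(-\sqrt{12\log(1/\varepsilon)}+O(\log\log(1/\varepsilon))\big)$ |

The upper bounds in the first three rows can also be obtained by the two-step method. Gao (2001) showed that $\log^2$ is needed for the entropy of hulls of general subsets of Hilbert space. The second row shows that it is needed for bounded classes with prescribed shattering, and for the shattering dimension of the hull itself.

Our last theorem sharpens the covering estimate used by Mendelson (2001, Theorem 2.8).

**Theorem 1.6** *For every $\delta>0$ there is $C_\delta$ such that, for every uniformly bounded class $F$, every $\mu$ and every $t>0$,*
$$\log D(C_\delta t,F)\le(2+\delta)\sum_k\log_+\frac{s_k(F)}t=(2+\delta)\int_t^\infty\mathrm{fat}_u(F)\,\frac{du}u.$$
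*Conversely, for every profile and every $t>0$, the supremum of $\log D(t/3,F)$ over all measures and all classes obeying the profile is at least $2\sum_k\log_+(s_k/t)$.*

This implies the entropy bound $C\,\mathrm{fat}_{ct}(F)\log(2/t)$ of Mendelson and Vershynin (2003) for classes into $[-1,1]$. It also implies, for bounded classes, the bound of order $\mathrm{fat}_{ct}(F)$ that Rudelson and Vershynin (2006) proved under a regularity assumption. Their iteration over scales introduces growing weights, which Theorem 1.6 avoids.

## 2. Covering numbers and the fat-shattering dimension

We use the splitting method of Mendelson and Vershynin (2003) and Rudelson and Vershynin (2006). Lemmas 2.2 and 2.3 are versions of their separation and counting lemmas. We add an estimate on the volume of the set of witnesses, and we allow different margins at different points. In Section 2.1 and in the proof of the upper bound in Theorem 1.6, $s_k$ stands for $s_k(F)$.

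### 2.1 General estimates

Let $A\subset F$ be finite and nonempty. Fix finitely many points $(\omega_i)_{i\in I}$, possibly repeated, with margins $u_i>0$. For $\sigma\subset I$, let $W_\sigma(A)$ be the set of $r\in\mathbb R^\sigma$ such that, for every sign pattern $\epsilon$, some $f\in A$ satisfies $\epsilon_i(f(\omega_i)-r_i)\ge u_i$ for all $i\in\sigma$. This set is empty if $\sigma$ contains a repeated point. We put $\mathrm{vol}\,W_\emptyset(A)=1$.

**Lemma 2.1** *Let $|\sigma|=k$, and let $V_\sigma(t)$ be the volume of $W_\sigma(A)$ when all margins equal $t$. Then*
$$V_\sigma(t)\le2^kk!\;\mathrm{vol}\{z:t\le z_k\le\dots\le z_1,\ z_i\le s_i\text{ for all }i\}.$$
*In particular, for every $\delta>0$,*
$$V_\sigma(t)\le2^kk!\prod_{i\le k}s_i,\qquad V_\sigma(1)\le(2/\delta)^k\prod_{i\le k}s_i^{1+\delta}.\tag{2.1}$$

**Proof:** Raise the margins from $t$ to $t+h$, one coordinate at a time. At the step for $i$, fix the other coordinates of $r$. For a pattern $\epsilon$ on $\sigma\setminus\{i\}$, let $A_\epsilon$ be the set of functions realizing it. The fibre of $W_\sigma(A)$ is empty unless all the sets $A_\epsilon$ are nonempty. In that case it is the interval
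$$\bigcap_\epsilon\Big[\min_{f\in A_\epsilon}f(\omega_i)+u_i,\ \max_{f\in A_\epsilon}f(\omega_i)-u_i\Big],$$
whose length drops by at most $2h$. Hence
$$V_\sigma(t)-V_\sigma(t+h)\le2h\sum_{i\in\sigma}V_{\sigma\setminus\{i\}}(t).$$
These functions are bounded and monotone, and $V_\sigma$ vanishes beyond $s_k$. Summing over a grid and letting $h\to0$ gives, for $t\le s_k$,
$$V_\sigma(t)\le2\sum_{i\in\sigma}\int_t^{s_k}V_{\sigma\setminus\{i\}}(z)\,dz.$$
Iteration proves the main claim, and with it the first bound in (2.1). For the second, bound the indicator of the conditions $z_i\le s_i$ by $\prod_i(s_i/z_i)^{1+\delta}$ and integrate over $1\le z_k\le\dots\le z_1$. ■

Fix $\alpha>1$. A random variable $\xi$ has an *$h$-split* if, for some $b$, the numbers $p=\Pr(\xi\le b)$ and $q=\Pr(\xi\ge b+h)$ are positive and satisfy $p^{1/\alpha}+q^{1/\alpha}\ge1$.

**Lemma 2.2** *If $\xi$ has median $m$ and no $h$-split, then $\Pr(\xi>m+jh)$ and $\Pr(\xi<m-jh)$ are at most $2^{-\alpha^j}$ for every integer $j\ge0$.*

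**Proof:** Let $q_j=\Pr(\xi>m+jh)$, so that $q_j\le1/2$. If $q_{j+1}>0$, then $q_{j+1}^{1/\alpha}<1-(1-q_j)^{1/\alpha}\le q_j$. The claim follows by induction and symmetry. ■

**Lemma 2.3** *Suppose that for every $A'\subset A$ with $|A'|\ge2$ there is $i\in I$ such that $f(\omega_i)$ has a $3u_i$-split when $f$ is uniform on $A'$. Then*
$$|A|^{1/\alpha}\le Z(A):=\sum_{\sigma\subset I}\frac{\mathrm{vol}\,W_\sigma(A)}{\prod_{i\in\sigma}u_i}.$$

**Proof:** We use induction on $|A|$, the case of a singleton being clear. Take a split of $A$, with sides $A_-=\{f(\omega_i)\le b\}$ and $A_+=\{f(\omega_i)\ge b+3u_i\}$.

Let $i\notin\sigma$. Then $W_\sigma(A)\supset W_\sigma(A_-)\cup W_\sigma(A_+)$. Also, $W_{\sigma\cup\{i\}}(A)$ contains the three sets
$$W_{\sigma\cup\{i\}}(A_-),\qquad W_{\sigma\cup\{i\}}(A_+),\qquad\big(W_\sigma(A_-)\cap W_\sigma(A_+)\big)\times[b+u_i,b+2u_i],$$
whose $i$-th coordinates lie in disjoint ranges. The third set compensates for the overlap in the union. Summing over $\sigma$,
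$$Z(A)\ge Z(A_-)+Z(A_+)\ge|A_-|^{1/\alpha}+|A_+|^{1/\alpha}\ge|A|^{1/\alpha}.\qquad■$$

### 2.2 Applications

**Proof of Theorem 1.6:** The sum equals the integral by Fubini's theorem. For the upper bound, rescale so that $t=1$. Take $0<\delta<1/4$ and put
$$\alpha=\frac1{1-\delta},\qquad\eta_j=2^{-(2+\delta)j},\qquad b_j=6j2^j.$$
Choose $j_0=j_0(\delta)\ge1$ so large that
$$\sum_{j\ge j_0}\frac{8\cdot2^{-\alpha^j}}{\eta_j}<\frac12,\qquad\frac{36}\delta\sum_{j\ge j_0}2^{-\delta j}\le\delta.\tag{2.2}$$
Let $R^2=b_{j_0}^2+\sum_{j\ge j_0}b_{j+1}^2\eta_j$, which is finite and depends only on $\delta$.

Let $A\subset F$ be finite and $R$-separated, with $|A|\ge2$. By the definition of $R$, each pair $f\ne g$ in $A$ can be assigned an index $j\ge j_0$ with $\mu(|f-g|>b_j)>\eta_j$. For each index that occurs, sample
$$m_j=\lceil16\eta_j^{-1}\log|A|\rceil\le18\eta_j^{-1}\log|A|$$
independent points from $\mu$, and give them margin $2^j$.

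Let $\phi_j(f,g)$ be the fraction of these points at which $|f-g|>b_j$. By Chernoff's inequality, a pair with index $j$ has $\phi_j(f,g)<\eta_j/2$ with probability at most $e^{-m_j\eta_j/8}\le|A|^{-2}$. Fix a sample for which this happens for no pair.

We check the hypothesis of Lemma 2.3. Suppose it fails for $A'$, and let $f,g$ be independent and uniform on $A'$. Lemma 2.2 gives $\mathbb E\phi_j(f,g)\le4\cdot2^{-\alpha^j}$. Then, by (2.2),
$$\frac12\le\Pr(f\ne g)\le\sum_j\frac2{\eta_j}\mathbb E\phi_j(f,g)<\frac12,$$
a contradiction.

It remains to bound $Z(A)$. Put $P=\prod_k\max\{1,s_k\}$. If $W_\sigma(A)\ne\emptyset$, the $l$-th largest margin in $\sigma$ is at most $s_l$. So for $|\sigma|=k$,
$$\prod_{i\in\sigma}u_i^{-1}\le\prod_{l\le k}s_l^{1+2\delta}\prod_{i\in\sigma}u_i^{-2-2\delta}.$$
All margins are at least 1, so (2.1) and (2.2) give
$$|A|^{1-\delta}\le Z(A)\le P^{2+3\delta}\prod_{i\in I}\Big(1+\frac2\delta u_i^{-2-2\delta}\Big)\le P^{2+3\delta}|A|^\delta.$$
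Thus $\log|A|\le\frac{2+3\delta}{1-2\delta}\log P$. Renaming $\delta$ proves the upper bound.

For the converse we put weights on the example of Haussler (1995). Given a profile, fix $k$ with $s_k>t$. On $\{1,\dots,k\}\times[0,1]$ with the uniform measure, let
$$f_a(i,x)=s_i\mathbf 1_{\{x<a_i\}},\qquad a\in[0,1]^k.$$
A $u$-shattered set has at most one point in the $i$-th interval, and none if $s_i<2u$. Hence the class obeys the profile.

We have $\|f_a-f_{a'}\|^2=k^{-1}\sum_is_i^2|a_i-a_i'|$. The parameters $a'$ with $\|f_a-f_{a'}\|\le t/3$ therefore occupy volume at most
$$\frac{(2kt^2/9)^k}{k!\prod_{i\le k}s_i^2}\le\prod_{i\le k}(t/s_i)^2.$$
So $D(t/3,F)\ge\prod_{i\le k}(s_i/t)^2$. Now take the supremum over $k$. ■

From now on, $F$ obeys a profile $(s_k)$. Taking $\delta=1$ in Theorem 1.6 gives an absolute constant $C_1\ge1$ with
$$\log D(t,F)\le3\sum_k\log_+(C_1s_k/t).\tag{2.3}$$
We also need an estimate in the uniform norm.

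**Corollary 2.4** *Let $u>0$, let $\ell\ge2$ be an integer, and let $A\subset F$ satisfy $\log|A|\le\ell$. Suppose that any two members of $A$ differ by more than $6\ell^2u$ at one of $m$ given points. Then*
$$|A|\le e\Big(1+\sum_{k:\,s_k\ge u}(2m\bar s_k/u)^k\Big).$$

**Proof:** Use the common margin $u$, and let $1/\alpha=1-1/\ell$. Then $\alpha^{\ell^2}\ge e^\ell\ge2\ell$, so $2^{-\alpha^{\ell^2}}<1/|A|$. By Lemma 2.2, if a subset of $A$ has no $3u$-split at a point, its values there lie in an interval of length $6\ell^2u$. Thus Lemma 2.3 applies, and $|A|\le e|A|^{1/\alpha}\le eZ(A)$. Now use the first bound in (2.1), together with $\binom mk k!\le m^k$. ■

## 3. Upper bounds for convex hulls

Fix $\mu$, and write $e_n=e_n(K,\mu)$. Note that $e_n\le1$.

### 3.1 From subspaces to entropy

The next lemma is a standard consequence of (1.1).

**Lemma 3.1** *Suppose that $F$ lies within distance $\rho>0$ of a subspace $E\subset L_2(\mu)$ of dimension at most $n$. Put*
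$$\Delta=\frac1{\sqrt n}\Big(\rho+\int_0^\rho\sqrt{\min\{n,\log N(t,F)\}}\,dt\Big).$$
*Then $e_{(q+4)n}\le2^{-q}e_n+C\Delta$ for every integer $q\ge1$.*

**Proof:** Let $\Pi$ be the orthogonal projection onto $E^\perp$. We first cover $\Pi K$ by $2^n$ balls of radius $C\Delta$. This is trivial if $\rho\le4\Delta$.

Otherwise, the definition of $\Delta$ forces $\log N(2\Delta,F)\le n$. A maximal $4\Delta$-separated set $G\subset\Pi F$ then satisfies $\log N(t,G)\le\min\{n,\log N(t,F)\}$ for all $t$. By (1.1), $\mathrm{absconv}\,G$ is covered by $2^n$ balls of radius $C\Delta$, and $\Pi K$ lies within $4\Delta$ of it.

Next, cover $K$ by $2^n$ balls of radius $r>e_n$. The projection of each ball onto $E$ is covered by $(1+2^{q+1})^n\le2^{(q+2)n}$ balls of radius $2^{-q}r$. Combining the covers of the two projections proves the claim. ■

**Proof of the upper bound in Theorem 1.4:** The doubling condition gives
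$$s_i\le(2k/i)^\beta s_k\qquad(i\le k).\tag{3.1}$$
With (2.3), this yields $\log N(C_1s_k,F)\le B(k-1)$, where $B=\max\{1,12\beta\}$.

Let $k_0=1+\lfloor B^{-1}\log n\rfloor$ and $\rho=C_1s_{k_0}$. Then $F$ is covered by $n$ balls of radius $\rho$. We let $E$ be the span of their centres. For every $t$ we have $\log N(t,F)\le B\,|\{k:C_1s_k>t\}|$, and so
$$\sqrt{\min\{n,\log N(t,F)\}}\le\sqrt B\sum_{k\le n}k^{-1/2}\mathbf 1_{\{t<C_1s_k\}}.$$
Integrating and using (3.1),
$$\Delta\le\frac{C_\beta}{\sqrt n}\sum_{k\le n}\frac{s_{\max\{k,k_0\}}}{\sqrt k}\le C_\beta\Phi(n).$$

Put $Q=q+4$ and $\Lambda=Q^{1/2}(4Q)^\beta$. By (3.1), $\Phi(n)\le\Lambda\Phi(n')$ whenever $n\le n'\le Qn$. Choose $q=q(\beta)$ with $2^{-q}\Lambda\le1/2$. By Lemma 3.1, the ratios $x_j=e_{Q^j}/\Phi(Q^j)$ satisfy $x_{j+1}\le x_j/2+C_\beta$. Since $x_0\le1$, they are bounded in terms of $\beta$. Monotonicity of $e_n$ handles the remaining values of $n$. ■

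### 3.2 Approximation by layers

In the last proof, $E$ was spanned by a net of $F$. For a general profile this is wasteful, and we construct a smaller subspace.

Fix $n\ge2$, and put $\tau=\sqrt n\,\Psi(n)$ and $\ell=\lceil5\log^2n\rceil$. The term $k=1$ shows that $\tau\ge n^{-1/2}$. Since $\bar s_k\ge s_k$, the definition of $\Psi$ gives
$$s_k\le2\tau/\sqrt k\qquad(\log n\le k\le n).\tag{3.2}$$
If $s_k>2\tau$, then $k<\log n$ by (3.2), and the minimum defining the $k$-th term of $\Psi$ must be its second entry. Thus
$$s_k>2\tau\quad\Longrightarrow\quad k<\log n\ \text{ and }\ s_k\bar s_k\le\tau^2n^{1/k}.\tag{3.3}$$

We use the ball-growing argument familiar from graph decompositions (Awerbuch, 1985).

**Lemma 3.2** *Let $A$ be a pseudometric space with $\log|A|\le\ell$, and let $h>0$. After deleting at most $|A|/(2\ell)$ points, one can partition the rest into clusters at mutual distance greater than $h$, each within distance $4\ell^2h$ of a centre in $A$.*

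**Proof:** Choose a point, and let $B_i$ be the closed ball of radius $ih$ around it. Take the least $i\ge0$ with $|B_{i+1}|\le(1+\frac1{2\ell})|B_i|$. Then $(1+\frac1{2\ell})^i\le|A|$, so $i\le4\ell^2$. Make $B_i$ a cluster, delete $B_{i+1}\setminus B_i$, and repeat in the remaining space. ■

**Theorem 3.3** *There is a subspace of $L_2(\mu)$ of dimension at most $12\ell^2n$ whose distance from each $f\in F$ is at most $C\ell^6\tau$.*

**Proof:** Let $\rho_0=C_2\ell^5\tau$, where $C_2$ is a large absolute constant. If $\rho_0\ge1$, the zero subspace will do. Otherwise put $u_j=2^{-j}$ and choose $J$ with $\rho_0/2<u_J\le\rho_0$. Then $1\le J\le\ell$. Let $A$ be a maximal $\rho_0$-separated subset of $F$. By (2.3) and (3.3), $\log|A|\le\ell$.

*Clusters.* For $1\le j\le J$, put $\eta_j=(u_J/u_j)^2$. There is a set $S_j$ of at most $2\ell/\eta_j$ points that meets every set $\{|f-g|>u_j\}$, with $f,g\in A$, whose measure exceeds $\eta_j$. Indeed, a random sample of that size misses a given such set with probability at most $e^{-2\ell}$, and there are fewer than $e^{2\ell}$ sets.

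Apply Lemma 3.2 to $A$ with the distance $\max_{S_j}|f-g|$ and with $h_j=u_j/(4\ell^2)$. Let $A'$ consist of the functions that are deleted for no $j$. Then $|A'|\ge|A|/2$. For $f\in A'$, let $\pi_jf$ be the centre of its $j$-th cluster. The choice of $S_j$ gives
$$\mu(|f-\pi_jf|>u_j)\le\eta_j.\tag{3.4}$$
Put $\pi_0f=0$ and $S_0=\emptyset$.

*Layers.* Let $L_jf$ be the function $\pi_jf-\pi_{j-1}f$, truncated to $[-3u_j,3u_j]$. Fix $\omega$, and let $j$ be the first index with $|f(\omega)-\pi_jf(\omega)|>u_j$. Note that $j\ge1$. The layers before $j$ are not truncated at $\omega$, so they sum to $\pi_{j-1}f(\omega)$. Hence
$$\Big|f(\omega)-\sum_{i=1}^JL_if(\omega)\Big|\le u_{j-1}+3\sum_{i\ge j}u_i\le8u_j.$$
If there is no such index, the error is at most $u_J$. By (3.4),
$$\Big\|f-\sum_{j=1}^JL_jf\Big\|^2\le u_J^2+64\sum_{j=1}^Ju_j^2\eta_j\le81\ell\rho_0^2.\tag{3.5}$$

*Counting the layers.* Fix $j$, and choose one $f\in A'$ for each value of the pair $(\pi_{j-1}f,\pi_jf)$. Any two chosen functions lie in different clusters at level $j-1$ or at level $j$. So they differ by more than $h_j$ somewhere on $S_{j-1}\cup S_j$, a set of $m\le10\ell(u_j/u_J)^2$ points.

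Apply Corollary 2.4 with $u=u_j/(24\ell^4)$, which exceeds $2\tau$. If $s_k\ge u$, then (3.3) gives
$$\frac{2m\bar s_k}u\le\frac{2m\,s_k\bar s_k}{u^2}\le\frac{C\ell^9\tau^2}{\rho_0^2}\,n^{1/k}\le\frac12n^{1/k},$$
provided that $C_2$ is large enough. The number of pairs, and hence of distinct functions $L_jf$, is therefore at most $e(1+n)\le6n$.

Thus the layers span a space of dimension at most $6n\ell$, which approximates at least half of $A$ as in (3.5). Repeat the construction with $A\setminus A'$ in place of $A$. After at most $2\ell$ rounds, $A$ is exhausted. The sum of the resulting spaces has dimension at most $12\ell^2n$, and it is within $(9\sqrt\ell+1)\rho_0$ of every member of $F$. ■

**Proof of the upper bound in Theorem 1.3:** Let $t_0=2C_1\Psi(n)$ and $t\ge t_0$. By (3.2), the sum in (2.3) has at most $\log n+(2C_1\tau/t)^2$ nonzero terms. Each is at most $\log n$, because $\Psi(n)\ge1/n$. Hence
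$$\sqrt{\log N(t,F)}\le C(1+\tau/t)\log n.$$

Apply Lemma 3.1 to the subspace of Theorem 3.3, with $12\ell^2n$ in place of $n$ and $\rho=C\ell^6\tau$. The interval $(0,t_0)$ contributes at most $t_0$ to $\Delta$, so
$$\Delta\le t_0+\frac{C(\rho+\tau\log n)\log n}{\ell\sqrt n}\le C\ell^6\Psi(n).$$
Taking $q=\lceil\log_2n\rceil$, we obtain
$$e_m\le C\Psi(n)\log^{12}n\qquad\text{whenever }m\ge Cn\log^5n.$$

The sequence $n\Psi(n)$ is nondecreasing. For large $m$, the choice $n=\lfloor cm/\log^5m\rfloor$ therefore gives $e_m\le C\Psi(m)\log^{17}m$. For bounded $m$, use $e_m\le1\le m\Psi(m)$. ■

## 4. Extremal classes

We construct examples for a fixed $n$, and combine them at the end. Throughout this section, $L=\lfloor\log n\rfloor$.

### 4.1 Sums of random sign classes

The following fact about random polytopes is known (see Giannopoulos and Hartzoulaki, 2002, and, in the context of shattering, Mendelson and Schechtman, 2004). We include a short proof.

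**Lemma 4.1** *For every integer $q$ with $L+1\le q\le n$, there is a symmetric set $G\subset[-1,1]^n$ containing $0$ such that $|G|\le2^{10q}$ and*
$$\max_{g\in G}\langle\lambda,g\rangle\ge\tfrac18\sqrt{q/n}\,\|\lambda\|_1\qquad(\lambda\in\mathbb R^n).$$

**Proof:** Split the coordinates into $q$ blocks of size at most $2n/q$. Fix $\lambda$ with $\|\lambda\|_1=1$, and let $\epsilon$ be a random sign vector. By symmetry and the Paley–Zygmund inequality, a block $B$ satisfies $\sum_{i\in B}\lambda_i\epsilon_i\ge\|\lambda_B\|_2/2$ with probability at least $3/32$. Thus $\langle\lambda,\epsilon\rangle\ge\frac14\sqrt{q/n}$ with probability at least $16^{-q}$.

The unit sphere of $\ell_1^n$ has a $1/(8\sqrt n)$-net with fewer than $e^{3n^2}$ elements. With positive probability, $3n^216^q$ independent sign vectors include a suitable one for every point of this net. Add their negatives and $0$. Since $n\le e^q$, the resulting set has at most $2^{10q}$ elements. ■

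**Theorem 4.2** *For every profile and every $n$, there is a class containing $0$ and obeying the profile for which*
$$s_n(K)\ge\frac c{\sqrt n}\sum_{i=1}^n\frac{s_{20(i+L)}}{\sqrt i}.$$

**Proof:** Let $q_j=2^j(L+1)$, and let $J$ be the largest index with $q_J\le n$. For $0\le j\le J$, take $G_j$ from Lemma 4.1 with $q=q_j$, and put $t_j=s_{20q_j}$. Set $t_{J+1}=0$, and define a class on $n$ points by
$$F=\sum_{j=0}^J(t_j-t_{j+1})G_j.$$
It contains $0$ and is bounded by $t_0\le1$.

Given $k$, let $j\le J$ be the least index with $k\le20q_j$, and let $j=J+1$ if there is none. The sum of the sets with index below $j$ has fewer than $2^k$ elements, and $F$ lies within uniform distance $t_j\le s_k$ of it. By Lemma 1.2, $F$ obeys the profile.

Suprema of a linear functional add under sums of sets. So Lemmas 1.2 and 4.1, followed by summation by parts, give
$$s_n(K)\ge\frac1{8\sqrt n}\sum_j(t_j-t_{j+1})\sqrt{q_j}\ge\frac c{\sqrt n}\sum_jt_j\sqrt{q_j}.$$
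In the sum in the statement, the terms with $i<q_1$ total at most $2t_0\sqrt{q_1}$. For $j\ge1$, the terms with $q_j\le i<q_{j+1}$ total at most $t_j\sqrt{q_j}$. The claim follows. ■

### 4.2 Rounded linear functions

The next example produces the geometric mean in $\Psi$. The linear part has a different range in each direction, and rounding makes the class high-dimensional as a set of vectors while keeping its shattered sets small. When $s_1=\dots=s_k$, the exponent of $n$ is the classical one for half-spaces (Alexander, 1990; see also Alon et al., 2021). As in discrepancy theory, we bound a supremum from below by a mean square.

**Theorem 4.3** *For every profile, every $n$ and every $k$ with $s_k>0$, there is a class containing $0$ and obeying the profile for which*
$$s_n(K)\ge\frac c{k^{3/2}\sqrt n}\min\Big\{s_k,\ \sqrt{s_k\bar s_k}\;n^{-1/(2k)}\Big\}.$$

**Proof:** Put
$$R_i=\frac{s_i}{s_k},\qquad u=\frac{s_k}{k+1},\qquad M=\Big\lceil k\,\frac{s_k}{\bar s_k}(2n)^{1/k}\Big\rceil.$$
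Let $\Omega$ consist of the pairs $(x,y)\in\mathbb R^{k-1}\times\mathbb R$ with $x_i\in\frac kM\mathbb Z\cap[0,R_i]$ and $y\in\frac1M\mathbb Z\cap[0,1)$. Then $|\Omega|\ge(M/k)^k\prod_{i<k}R_i\ge2n$. Let $F$ consist of the functions
$$f_{a,b}(x,y)=u\,\lfloor\langle a,x\rangle+y+b\rfloor,\qquad a\in[0,1]^{k-1},\ b\in[0,1).$$
Note that $f_{0,0}=0$.

*The class obeys the profile.* For $1\le j\le k$,
$$\Big|f_{a,b}(x,y)-u\sum_{i<j}a_ix_i\Big|\le u\big((k-j)R_j+2\big)\le s_j.$$
Thus $F$ is bounded by 1, and $s_j(F)\le s_j$ by Lemma 1.2.

Suppose that $k+1$ points were shattered at a positive scale. Choose $\lambda\ne0$ on these points that annihilates all affine functions of $x$. Let $(a,b)$ and $(a',b')$ realize the patterns $\pm\mathrm{sign}\,\lambda$. Since rounding is monotone, $\langle a-a',x\rangle+b-b'$ has the strict sign of $\lambda$ wherever $\lambda\ne0$. This contradicts the choice of $\lambda$. Hence $s_{k+1}(F)=0$.

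*The hull is large.* Fix $n$ points of $\Omega\setminus\{(0,0)\}$, and let $\lambda$ be supported on them. Put
$$H(a,b)=\sum_{x,y}\lambda(x,y)f_{a,b}(x,y).$$
Let $\tilde\lambda$ agree with $\lambda$ except at $(0,0)$, where it equals $-\sum\lambda$. For real $z$ and an integer $m\ne0$,
$$\int_0^1\lfloor z+b\rfloor e^{-2\pi\mathrm imb}\,db=\frac{e^{2\pi\mathrm imz}-1}{2\pi\mathrm im}.$$
So the $m$-th Fourier coefficient of $H(a,\cdot)$ is $uP_m(a)/(2\pi\mathrm im)$, where
$$P_m(a)=\sum_{x,y}\tilde\lambda(x,y)\,e^{2\pi\mathrm im(\langle a,x\rangle+y)}.$$

Let $m\ge M$. In each variable, $P_m$ has period $M/(mk)\le1/k$. Full period cells therefore fill at least a fraction $1/e$ of $[0,1]^{k-1}$, since $(1-1/k)^{k-1}\ge1/e$. (For $k=1$ there is no integration.) Orthogonality on each cell gives
$$\int|P_m(a)|^2\,da\ge\frac1e\sum_x\Big|\sum_y\tilde\lambda(x,y)e^{2\pi\mathrm imy}\Big|^2.$$
By the discrete Parseval identity, the right side sums to $M\|\tilde\lambda\|_2^2/e$ over $M\le m<2M$. Bessel's inequality now yields
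$$\sup_{a,b}H(a,b)^2\ge\iint H^2\,db\,da\ge\frac{u^2\|\lambda\|_2^2}{16\pi^2eM}\ge\frac{cu^2}{Mn}\|\lambda\|_1^2.$$
By Lemma 1.2, $s_n(K)\ge cu/\sqrt{Mn}$. Since $M\le3k\max\{1,(s_k/\bar s_k)n^{1/k}\}$, the theorem follows. ■

### 4.3 Consequences

**Proof of the lower bounds in Theorems 1.3 and 1.4:** By the third part of Lemma 1.2, it suffices to find, for each $n$, a suitable class containing $0$. For Theorem 1.4, use Theorem 4.2 and (3.1).

For Theorem 1.3, let $k$ attain the maximum in $\Psi(n)$. If $k<40(L+1)$, Theorem 4.3 gives
$$s_n(K)\ge c\Psi(n)/k^2\ge c\Psi(n)/\log^2n.$$
Otherwise $20(i+L)\le k$ for all $i\le k/40$, and Theorem 4.2 gives $s_n(K)\ge cs_k\sqrt{k/n}\ge c\Psi(n)$. ■

**Proof of Corollary 1.5:** For $s_k=k^{-1/p}$, the order of $\Phi(n)$ is $n^{-1/p}$ if $p>2$, it is $n^{-1/2}\log n$ if $p=2$, and it is $n^{-1/2}(\log n)^{1/2-1/p}$ if $p<2$.

The last row corresponds to $s_k=e^{-(k-1)}$, for which
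$$\sqrt{s_k\bar s_k}\;n^{-1/(2k)}=\exp\Big(-\frac{3(k-1)}4-\frac{\log n}{2k}\Big).$$
This is largest near $k=\sqrt{\frac23\log n}$, where it is smaller than $s_k$. Hence
$$\Psi(n)=n^{-1/2}\exp\Big(-\sqrt{\tfrac32\log n}+O(\log\log n)\Big).$$
Inverting these four rates gives the table. ■

**Remark 4.4** The Hilbert space packing numbers of $F$ alone cannot yield Theorem 1.3. Fix $n$ and take the profile $(1,n^{-1/3},0,0,\dots)$. Then $\Psi(n)=\sqrt2/n$, so every class obeying it satisfies $e_n(K)\le Cn^{-1}\log^{17}n$.

Now put $t=n^{-5/12}$. The example in Theorem 1.6 obeys this profile and has $D(t/3,F)\ge n$. A set of $n$ orthogonal vectors of length $t/6$ has packing numbers no larger than those of that example, at every scale. Yet, by a volume comparison, the $n$-th entropy number of its symmetric convex hull is at least $ct/\sqrt n=cn^{-11/12}$.

**Remark 4.5** We have not optimized the powers of the logarithm in Theorem 1.3. We do not know a formula that is exact up to constants for every profile, nor whether one can take $\delta=0$ in Theorem 1.6.
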